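\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\self}{\mathrm{self}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{\textbf{A Short Proof of the Sparsity-Based Interpolation of\\ External, Internal and Swap Regret}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the problem of learning with $d$ experts, Lu, Sun and Zhang showed that one efficient algorithm can have regret $O(\sqrt{c_\phi(T+d)}\,(\log d)^{3/2})$ against every action modification rule $\phi$. The sparsity measure $c_\phi$ equals $1$ for external and internal regret and never exceeds $d$. We give an elementary proof of about one page, with the stronger bound
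\begin{equation*}
14\sqrt{c_\phi T\log d}.
\end{equation*}
This rate was first obtained by Hait, Li, Luo and Zhang, using a prior over $d^d$ rules and two layers of learners. Our algorithm is a form of regret matching. It stores one $d$-by-$d$ matrix, has no learning rate, does not know $T$, and spends $O(d^2)$ operations and one fixed-point computation per round.

The stored matrix is an entrywise upper bound on the pairwise regrets. A single potential keeps both its rows and the sum of its rows small, after which the theorem follows from the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}

We study \emph{Learning from Expert Advice} with $d\geq 2$ experts. Write $\Delta(d)$ for the probability simplex in $\R^d$. Round $t$ has three steps.
\begin{enumerate}
\item The learner announces $p_t\in\Delta(d)$.
\item Having seen $p_t$, an adversary reveals $l_t\in[-1,1]^d$, and the learner pays $\inner{p_t}{l_t}$.
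\item The adversary may stop the game. The number of rounds played is denoted by $T$.
\end{enumerate}
Let $\calS(d)$ be the set of $d$-by-$d$ matrices $\phi$ whose rows $\phi_1,\ldots,\phi_d$ lie in $\Delta(d)$. Such a matrix acts as an \emph{action modification rule} through $\phi(p)=\sum_ip_i\phi_i$. The \emph{$\phi$-regret} \citep{greenwald2003} is
\begin{equation*}
\reg_T(\phi):=\sum_{t=1}^T\inner{p_t-\phi(p_t)}{l_t}.
\end{equation*}
Its maximum over rules with identical rows is the \emph{external regret}. Its maximum over rules that alter a single expert is the \emph{internal regret}, and its maximum over all of $\calS(d)$ is the \emph{swap regret}. \citet{lu2025} connected the three through the following quantities.

\begin{definition}[Sparsity of a rule]
For $\phi\in\calS(d)$, let $d^\unif_\phi$ be the largest number of rows of $\phi$ that are all equal. Let $d^\self_\phi$ be the number of indices $i$ with $\phi_{i,i}=1$. Put
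\begin{equation*}
c_\phi:=\min\left\{d-d^\unif_\phi+1,\ d-d^\self_\phi\right\}.
\end{equation*}
\end{definition}

Their main theorem gives an algorithm that, for an absolute constant $c$, satisfies
\begin{equation}\label{eq:source}
\reg_T(\phi)\leq c\sqrt{c_\phi(T+d)}\cdot(\log d)^{3/2}\qquad\text{for all $T\geq 1$ and all $\phi\in\calS(d)$.}
\end{equation}
It uses $O(d^2)$ memory and $O(d^2)+\mathrm{FP}_d$ time per round, where $\mathrm{FP}_d$ is the cost of finding a fixed point in $\Delta(d)$ of a given stochastic matrix.

\paragraph{Main result} We give a short, self-contained proof of this guarantee. Theorem~\ref{theorem:main} states that Algorithm~\ref{algorithm:main} achieves
\begin{equation*}
\reg_T(\phi)\leq 14\sqrt{c_\phi T\log d}\qquad\text{for all $T\geq 1$ and all $\phi\in\calS(d)$,}
\end{equation*}
with the same time and memory. This implies Eq.(\ref{eq:source}) with $c=21$. As in the earlier simplification by \citet{hait2025}, the algorithm changes along with the proof; we do not reanalyze the wavelet algorithm of \citet{lu2025}. The whole argument consists of Lemmas~\ref{lemma:round} and~\ref{lemma:smooth} and the proof in Section~\ref{section:main}, and it quotes no regret bound from the literature.

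\citet{lu2025} also prove two supplementary bounds, one on the quantile regret and one that depends on the order of the experts. Theorem~\ref{theorem:extension} obtains these by adding two terms to our potential. That extension is not needed for the main theorem.

\paragraph{Techniques} Let $R_{i,j}$ be the regret for not having moved the mass of expert $i$ to expert $j$, so that $\reg_T(\phi)=\inner{\phi}{R}$. Since $\phi$ has nonnegative entries, $R$ may be replaced by any matrix $M$ that dominates it entrywise. We maintain such a \emph{majorant} $M$, with
\begin{equation}\label{eq:goal}
\norm{M_1+\cdots+M_d}_\infty^2+\sum_{i=1}^d\norm{M_i}_\infty^2=O(T\log d).
\end{equation}
A rule that differs from the identity in $k$ rows involves only $k$ of these $d+1$ vectors. A rule that differs from a constant rule in $k$ rows involves only $k+1$ of them. Cauchy--Schwarz then supplies the factor $\sqrt{k}$ or $\sqrt{k+1}$. Since Eq.(\ref{eq:goal}) does not mention $\phi$, nothing has to be tuned to the comparator.

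\subsection{Related Work}

\paragraph{Earlier proofs} We know of two earlier papers that prove Eq.(\ref{eq:source}). \citet{lu2025} expand $\phi$ in Haar-type matrix features and learn each coefficient with a parameter-free algorithm. \citet{hait2025}, the work closest to ours, give the simplest previous proofs that we are aware of, and the rate $O(\sqrt{c_\phi T\log d})$ is theirs. They place a prior on the zero-one stochastic matrices, run multiplicative weights at several learning rates, and combine the runs with a further learner. Appendix~\ref{section:discussion} compares the arguments step by step.

\paragraph{Potentials and approachability} The individual tools below are classical. Playing a stationary distribution built from pairwise regrets goes back to \citet{foster1999} and \citet{hart2000}, following \citet{blackwell1956}. Regret matching with a squared $\ell_q$ norm as the potential is analyzed by \citet{cesa2003}; see also \citet{greenwald2006}. The smoothness of mixed matrix norms is used in online learning by \citet{kakade2012}. Approachability in non-Euclidean norms is applied to swap regret by \citet{kwon2021} and \citet{dann2023}. More recently, \citet{anagnostides2026} bound linear swap regret by keeping a matrix small in Frobenius norm and pairing it with the comparator. That the rows share one budget, because $\sum_ip_{t,i}=1$, is an observation of \citet{blum2007}.

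\paragraph{Clipping} Our update of the majorant is a version of the gradient truncation of \citet{orabona2016}, which \citet{lu2025} also use, as the first stage of their projection. Storing an upper bound in place of the regret is familiar from regret matching$^+$ \citep{tammelin2014}. The first term of Eq.(\ref{eq:goal}) plays the role of the constant Haar feature in \citep{lu2025}. What we add is that the invariant in Eq.(\ref{eq:goal}) suffices for the theorem, and that these tools maintain it directly.

\paragraph{Technical challenge} Ordinary regret matching bounds regrets from above only. This handles $d^\self_\phi$ but not $d^\unif_\phi$. For example, let $R$ vanish outside its second column, with $R_{i,2}=\sqrt{T/d}$ for $i\geq3$, $R_{2,2}=0$ and $R_{1,2}=-(d-2)\sqrt{T/d}$. The rows of $R$ add up to zero, and the squares of its positive entries add up to at most $T$. However, the rule that keeps expert $1$ and sends all others to expert $2$ has $c_\phi\leq2$ and $\inner{\phi}{R}\approx\sqrt{dT}$. Eq.(\ref{eq:goal}) excludes such cancellation by bounding absolute values. Passing to a majorant makes this possible, because we are free to raise an entry that is too negative.

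\subsection{Notation}

We write $[a:b]=\{a,\ldots,b\}$, and $\log$ is the natural logarithm. Inner products and inequalities between matrices are entrywise. For $M\in\R^{d\times d}$ and $i\in[1:d]$, $M_i$ is the $i$-th row. The index $0$ denotes the sum of the rows:
\begin{equation*}
M_0:=M_1+\cdots+M_d\in\R^d.
\end{equation*}
On matrices, the round is written as a superscript, as in $M^t$. Running times count powers and exponentials as single operations.

\section{Technical Ingredients}\label{section:ingredients}

Given $p\in\Delta(d)$ and $l\in[-1,1]^d$, define the matrix of pairwise regrets by $r_{i,j}:=p_i(l_i-l_j)$. Its diagonal is zero. Since each row of a stochastic matrix sums to one,
\begin{equation}\label{eq:pairwise}
\inner{\phi}{r}=\inner{p-\phi(p)}{l}\qquad\text{for all }\phi\in\calS(d).
\end{equation}

\subsection{Playing One Round}

Suppose a matrix $W\in\R^{d\times d}$, with entries of either sign, is given at the start of a round. Let $W^+$ be its entrywise positive part and let $\mu:=1+\sum_{i,j}W^+_{i,j}$. Let $P_W\in\calS(d)$ have off-diagonal entries $W^+_{i,j}/\mu$, with the diagonal chosen so that each row sums to one. Like any stochastic matrix, $P_W$ has a fixed point $p\in\Delta(d)$. We play $p$, observe $l$, and define
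\begin{equation}\label{eq:clip}
z_{i,j}:=\begin{cases}
r_{i,j},&W_{i,j}\geq0,\\
|r_{i,j}|,&W_{i,j}<0.
\end{cases}
\end{equation}

\begin{lemma}\label{lemma:round}
For every $l\in[-1,1]^d$, we have $z\geq r$, $\norm{z_i}_\infty\leq2p_i$ for all $i\in[1:d]$, and $\inner{W}{z}\leq0$.
\end{lemma}

\begin{proof}
The first two claims are immediate from Eq.(\ref{eq:clip}). For the third, drop the terms with $W_{i,j}<0$, which are nonpositive. Then use that $r$ has zero diagonal, followed by Eq.(\ref{eq:pairwise}):
\begin{equation*}
\inner{W}{z}\leq\inner{W^+}{r}=\mu\inner{P_W}{r}=\mu\inner{p-P_W(p)}{l}=0.\qedhere
\end{equation*}
\end{proof}

\subsection{The Potential}

Let $q:=1+2\log d>2$ and $L:=2e\log d$. On $\R^d$ define $f(x):=\norm{x}_q^2$, so that $f(x)\geq\norm{x}_\infty^2$. The gradient of $f$ is continuous, with $\nabla f(0)=0$ and $\nabla f(x)_j=2\norm{x}_q^{2-q}|x_j|^{q-2}x_j$ for $x\neq0$. The next inequality is standard, and we include its proof.

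\begin{lemma}\label{lemma:smooth}
For all $x,y\in\R^d$, $f(x+y)\leq f(x)+\inner{\nabla f(x)}{y}+L\norm{y}_\infty^2$.
\end{lemma}

\begin{proof}
At any $v\neq0$,
\begin{equation*}
\tfrac12y^\top\nabla^2f(v)y=(q-1)\norm{v}_q^{2-q}\sum_j|v_j|^{q-2}y_j^2-(q-2)\norm{v}_q^{2-2q}\Big(\sum_j|v_j|^{q-2}v_jy_j\Big)^2.
\end{equation*}
Drop the second term and apply H\"older's inequality to the first. The result is at most $(q-1)\norm{y}_q^2\leq(q-1)d^{2/q}\norm{y}_\infty^2\leq L\norm{y}_\infty^2$. Taylor's theorem gives the claim when the segment from $x$ to $x+y$ misses the origin, and the remaining case follows by continuity.
\end{proof}

Our potential on matrices, and the $i$-th row of its gradient, are
\begin{equation}\label{eq:potential}
F(M):=\sum_{i=0}^df(M_i),\qquad \nabla F(M)_i=\nabla f(M_i)+\nabla f(M_0).
\end{equation}

\section{Main Result}\label{section:main}

Algorithm~\ref{algorithm:main} applies Lemma~\ref{lemma:round} to the gradient of $F$. Each of the $d+1$ gradients of $f$ in Eq.(\ref{eq:potential}) takes $O(d)$ time. A round therefore takes $O(d^2)+\mathrm{FP}_d$ time, and the memory is $O(d^2)$.

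\begin{algorithm}[ht]
\caption{Regret matching with a majorant.\label{algorithm:main}}
\begin{algorithmic}[1]
\STATE Set $M^0=0\in\R^{d\times d}$.
\FOR{$t=1,2,\ldots$}
\STATE Set $W^t=\nabla F(M^{t-1})$.
\STATE Play a fixed point $p_t\in\Delta(d)$ of $P_{W^t}$, and observe $l_t$.
\STATE Set $r^t_{i,j}=p_{t,i}(l_{t,i}-l_{t,j})$, and form $z^t$ from $r^t$ and $W^t$ by Eq.(\ref{eq:clip}).
\STATE Set $M^t=M^{t-1}+z^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{theorem:main}
Against any adversary, for all $T\geq1$ and all $\phi\in\calS(d)$, Algorithm~\ref{algorithm:main} satisfies
\begin{equation*}
\reg_T(\phi)\leq14\sqrt{\min\left\{d-d^\unif_\phi+1,\ d-d^\self_\phi\right\}\cdot T\log d}.
\end{equation*}
\end{theorem}

\begin{proof}
\textbf{Step 1: the potential grows linearly.} By Lemma~\ref{lemma:round}, $\norm{z^t_i}_\infty\leq2p_{t,i}$ for $i\in[1:d]$, and hence $\norm{z^t_0}_\infty\leq2$. Apply Lemma~\ref{lemma:smooth} to each term of $F$ and use $\inner{W^t}{z^t}\leq0$:
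\begin{equation}\label{eq:growth}
F(M^t)-F(M^{t-1})\leq\inner{\nabla F(M^{t-1})}{z^t}+L\Big(4+4\sum_{i=1}^dp_{t,i}^2\Big)\leq8L.
\end{equation}
Write $M:=M^T$ for the final matrix and $m_i:=\norm{M_i}_\infty$. Summing over $t$ gives $\sum_{i=0}^dm_i^2\leq F(M)\leq8LT$.

\medskip\noindent
\textbf{Step 2: Cauchy--Schwarz.} Let $R:=\sum_{t=1}^Tr^t$. Then $\reg_T(\phi)=\inner{\phi}{R}$ by Eq.(\ref{eq:pairwise}), and $R\leq M$ by Lemma~\ref{lemma:round}.

Let $J:=\{i:\phi_{i,i}\neq1\}$, so that $|J|=d-d^\self_\phi$. A row $i\notin J$ contributes $R_{i,i}=0$. Therefore
\begin{equation*}
\reg_T(\phi)=\sum_{i\in J}\inner{\phi_i}{R_i}\leq\sum_{i\in J}\inner{\phi_i}{M_i}\leq\sum_{i\in J}m_i\leq\sqrt{|J|\,F(M)}.
\end{equation*}
Next, let $u$ be a most frequent row of $\phi$ and let $K:=\{i:\phi_i\neq u\}$, so that $|K|=d-d^\unif_\phi$. Then
\begin{equation*}
\reg_T(\phi)\leq\inner{\phi}{M}=\inner{u}{M_0}+\sum_{i\in K}\inner{\phi_i-u}{M_i}\leq m_0+2\sum_{i\in K}m_i\leq\sqrt{(1+4|K|)\,F(M)}.
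\end{equation*}
Together these give $\reg_T(\phi)\leq2\sqrt{c_\phi F(M)}\leq8\sqrt{e\,c_\phi T\log d}$, and $8\sqrt e<14$.
\end{proof}

\begin{remark}[Approximate sparsity]
The rows of $\phi$ need not agree exactly. For any $u\in\R^d$, the computation in the last display gives
\begin{equation*}
\reg_T(\phi)\leq\Big(\norm{u}_1^2+\sum_{i=1}^d\norm{\phi_i-u}_1^2\Big)^{1/2}\sqrt{8LT}.
\end{equation*}
Also, if $\phi=\mathbb{E}[\psi]$ for a random zero-one matrix $\psi\in\calS(d)$, then linearity and Jensen's inequality let us replace $c_\phi$ by $\mathbb{E}[c_\psi]$ in Theorem~\ref{theorem:main}. This is the form of the bound stated by \citet{hait2025}.
\end{remark}

We turn to the two supplementary bounds of \citet{lu2025}. For $\varepsilon\in[1/d,1]$, let $j_\varepsilon$ be the expert with the $\lceil\varepsilon d\rceil$-th smallest total loss. The \emph{quantile regret} is $\reg_T(\varepsilon):=\sum_{t=1}^T(\inner{p_t}{l_t}-l_{t,j_\varepsilon})$. With the experts numbered in any order chosen in advance, let $s_\phi$ be the number of $i\in[1:d-1]$ with $\phi_i\neq\phi_{i+1}$.

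\begin{theorem}\label{theorem:extension}
Run Algorithm~\ref{algorithm:main} with $W^t$ given by Eq.(\ref{eq:extended}) in Appendix~\ref{section:extension}. The time and memory keep the same order, and for all $T\geq1$, $\phi\in\calS(d)$ and $\varepsilon\in[1/d,1]$,
\begin{align*}
\reg_T(\phi)&\leq21\sqrt{c_\phi T\log d},\\
\reg_T(\phi)&\leq15(1+\log_2d)\sqrt{(1+s_\phi)T\log d},\\
\reg_T(\varepsilon)&\leq4\sqrt{(T+1)\log(18/\varepsilon)}.
\end{align*}
\end{theorem}

\citet{lu2025} state their quantile bound as $O(\sqrt{T\log\varepsilon^{-1}})$. Ours has this order for $\varepsilon\leq1/2$. For larger $\varepsilon$ it is $O(\sqrt T)$, a term that their proof also incurs.

\section{Conclusion}

The interpolation between external, internal and swap regret follows from one inequality, Eq.(\ref{eq:goal}), on a majorant of the pairwise regrets. Regret matching maintains this inequality, and sparsity enters only through the number of terms in a Cauchy--Schwarz estimate. Further guarantees can be obtained by adding terms to the potential. We have not addressed the fast convergence in games proved by \citet{hait2025}, and it would be interesting to know whether an optimistic version of Algorithm~\ref{algorithm:main} achieves it.

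\begin{thebibliography}{99}
\small

\bibitem[Anagnostides et~al.(2026)]{anagnostides2026}
I.~Anagnostides, G.~Farina, M.~Fishelson, H.~Luo and J.~Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.

\bibitem[Blackwell(1956)]{blackwell1956}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Blum and Mansour(2007)]{blum2007}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{cesa2003}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning}, 51, 2003.

\bibitem[Chaudhuri et~al.(2009)]{chaudhuri2009}
K.~Chaudhuri, Y.~Freund and D.~Hsu. A parameter-free hedging algorithm. In \emph{NIPS}, 2009. arXiv:0903.2851.

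\bibitem[Dann et~al.(2023)]{dann2023}
C.~Dann, Y.~Mansour, M.~Mohri, J.~Schneider and B.~Sivan. Pseudonorm approachability and applications to regret minimization. In \emph{ALT}, 2023. arXiv:2302.01517.

\bibitem[Foster and Vohra(1999)]{foster1999}
D.~P. Foster and R.~Vohra. Regret in the on-line decision problem. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Greenwald and Jafari(2003)]{greenwald2003}
A.~Greenwald and A.~Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. In \emph{COLT}, 2003.

\bibitem[Greenwald et~al.(2006)]{greenwald2006}
A.~Greenwald, Z.~Li and C.~Marks. Bounds for regret-matching algorithms. Technical Report CS-06-10, Brown University, 2006.

\bibitem[Hait et~al.(2025)]{hait2025}
S.~Hait, P.~Li, H.~Luo and M.~Zhang. Comparator-adaptive $\Phi$-regret: Improved bounds, simpler algorithms, and applications to games. arXiv:2505.17277, 2025.

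\bibitem[Hart and Mas-Colell(2000)]{hart2000}
S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68, 2000.

\bibitem[Kakade et~al.(2012)]{kakade2012}
S.~M. Kakade, S.~Shalev-Shwartz and A.~Tewari. Regularization techniques for learning with matrices. \emph{Journal of Machine Learning Research}, 13, 2012.

\bibitem[Kwon(2021)]{kwon2021}
J.~Kwon. Refined approachability algorithms and application to regret minimization with global costs. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2009.03831.

\bibitem[Lu et~al.(2025)]{lu2025}
Z.~Lu, Y.~J. Sun and Z.~Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.

\bibitem[Luo and Schapire(2014)]{luo2014}
H.~Luo and R.~E. Schapire. A drifting-games analysis for online learning and applications to boosting. In \emph{NIPS}, 2014. arXiv:1406.1856.

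\bibitem[Orabona and P\'al(2016)]{orabona2016}
F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. In \emph{NIPS}, 2016. arXiv:1602.04128.

\bibitem[Tammelin(2014)]{tammelin2014}
O.~Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.

\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

Appendix~\ref{section:extension} proves Theorem~\ref{theorem:extension}, and Appendix~\ref{section:discussion} compares our proof with the earlier ones. The proof of Theorem~\ref{theorem:main} uses neither.

\section{Proof of the Supplementary Bounds}\label{section:extension}

\subsection{A Potential for Quantiles}

For integers $n\geq1$ and $x\in\R$, define
\begin{equation*}
g_n(x):=n\exp\Big(\frac{x^2}{16n}\Big),\qquad w_n(x):=\frac{g_n(x+2)-g_n(x-2)}{4}.
\end{equation*}
Potentials of this shape come from NormalHedge \citep{chaudhuri2009}, and the finite-difference weights come from NormalHedge.DT \citep{luo2014}. Our version is two-sided and has the prefactor $n$, so that it grows by a constant per round, as $F$ does.

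\begin{lemma}\label{lemma:quantile}
For $n\geq2$, $x\in\R$ and $|y|\leq2$, we have $g_n(x+y)\leq g_{n-1}(x)+w_n(x)y+6$.
\end{lemma}

\begin{proof}
Let $a:=\frac{x^2}{16(n-1)}$ and $b:=(1-\frac1{2n})a+\frac1{4n}\geq0$. By the convexity of $g_n$ and the inequality $\cosh v\leq e^{v^2/2}$,
\begin{align*}
g_n(x+y)-w_n(x)y&\leq\frac{g_n(x+2)+g_n(x-2)}2=n\exp\Big(\frac{x^2+4}{16n}\Big)\cosh\frac{x}{4n}\\
&\leq n\exp\Big(\Big(1-\frac1n\Big)\Big(1+\frac1{2n}\Big)a+\frac1{4n}\Big)\leq ne^b.
\end{align*}
Now $g_{n-1}(x)=(n-1)e^a\geq(n-1)e^b(1+a-b)$, where $a-b=\frac{b-1/2}{2n-1}$. Since $\frac13\leq\frac{n-1}{2n-1}\leq\frac12$,
\begin{equation*}
ne^b-g_{n-1}(x)\leq e^b\Big(1-\frac{n-1}{2n-1}\Big(b-\frac12\Big)\Big)\leq e^b\Big(\frac54-\frac b3\Big).
\end{equation*}
The last expression is largest at $b=11/4$, where it equals $e^{11/4}/3<6$.
\end{proof}

\subsection{The Extended Algorithm}

Let $\calD$ be the family of dyadic intervals $[2^h(k-1)+1:2^hk]$, for integers $h\geq0$ and $k\geq1$, that are contained in $[1:d]$. They have $H:=1+\lfloor\log_2d\rfloor$ different lengths, and those of equal length are disjoint. Write $M_I:=\sum_{i\in I}M_i$. We use the potential
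\begin{equation*}
\Psi_t(M):=F(M)+\frac1H\sum_{I\in\calD}f(M_I)+\frac Ld\sum_{j=1}^dg_{t+1}(M_{0,j})
\end{equation*}
and the weights
\begin{equation}\label{eq:extended}
W^t_{i,j}:=\nabla F(M^{t-1})_{i,j}+\frac1H\sum_{I\in\calD:\,i\in I}\nabla f(M^{t-1}_I)_j+\frac Ld\,w_{t+1}(M^{t-1}_{0,j}).
\end{equation}
Under inclusion, $\calD$ is a binary forest with fewer than $2d$ nodes. One pass from the leaves computes all the vectors $M_I$, and one pass from the roots computes the sums over $I\ni i$. Hence $W^t$ takes $O(d^2)$ time and memory.

\begin{proof}[Proof of Theorem~\ref{theorem:extension}]
Lemma~\ref{lemma:round} holds for any weights, so it still applies. In particular, $\norm{z^t_I}_\infty\leq2\sum_{i\in I}p_{t,i}$, so the intervals of any one length contribute at most $4$ to $\sum_{I\in\calD}\norm{z^t_I}_\infty^2$. We bound the three parts of $\Psi_t$ by the first inequality of Eq.(\ref{eq:growth}), by Lemma~\ref{lemma:smooth} and by Lemma~\ref{lemma:quantile}, respectively. The linear terms add up to $\inner{W^t}{z^t}$, and so
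\begin{equation*}
\Psi_t(M^t)-\Psi_{t-1}(M^{t-1})\leq\inner{W^t}{z^t}+8L+4L+6L\leq18L.
\end{equation*}
Since $\Psi_0(0)=L$, the final matrix $M:=M^T$ satisfies $\Psi_T(M)\leq L(18T+1)\leq19LT$. The three parts of $\Psi_T(M)$ are nonnegative, so each of them obeys this bound. As before, $R:=\sum_tr^t\leq M$.

\medskip\noindent
\textbf{First bound.} Step 2 in the proof of Theorem~\ref{theorem:main} gives $\reg_T(\phi)\leq2\sqrt{c_\phi F(M)}\leq\sqrt{152e\,c_\phi T\log d}$, and $\sqrt{152e}<21$.

\medskip\noindent
\textbf{Second bound.} Split $[1:d]$ into $1+s_\phi$ intervals on which the rows of $\phi$ are constant. Split each of these into its maximal dyadic subintervals. Within one interval at most two of them have any given length, since the middle one of three would have its parent inside the interval. We obtain a partition $\mathcal P\subset\calD$ of $[1:d]$ with $|\mathcal P|\leq2H(1+s_\phi)$, such that $\phi$ has a common row $u_I$ on each $I\in\mathcal P$. Then
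\begin{equation*}
\reg_T(\phi)\leq\inner{\phi}{M}=\sum_{I\in\mathcal P}\inner{u_I}{M_I}\leq\sqrt{|\mathcal P|\sum_{I\in\calD}f(M_I)}\leq H\sqrt{76e\,(1+s_\phi)T\log d},
\end{equation*}
and $\sqrt{76e}<15$.

\medskip\noindent
\textbf{Third bound.} We may assume that $\rho:=\reg_T(\varepsilon)$ is positive. Since $R_{0,j}=\sum_t(\inner{p_t}{l_t}-l_{t,j})$, at least $\varepsilon d$ experts $j$ have $M_{0,j}\geq R_{0,j}\geq\rho$. The bound on the third part of $\Psi_T(M)$ yields
\begin{equation*}
\varepsilon(T+1)\exp\Big(\frac{\rho^2}{16(T+1)}\Big)\leq18T+1,
\end{equation*}
and therefore $\rho\leq4\sqrt{(T+1)\log(18/\varepsilon)}$.
\end{proof}

\section{Discussion}\label{section:discussion}

Each proof of Eq.(\ref{eq:source}) has to express the two kinds of sparsity, adapt to the unknown value of $c_\phi$, and produce a decision efficiently. We compare the proofs on these three tasks.

\paragraph{Expressing sparsity} \citet{lu2025} pad the set of experts to a power of two, prove two lemmas showing that the padding preserves sparsity, and count the nonzero Haar coefficients at each scale. \citet{hait2025} build a mixture of $d+1$ product distributions on the $d^d$ zero-one rules, bound the mass it gives to each rule, and pass to general rules by convex decomposition. Here the task is done by the two displays in Step 2, which apply directly to every stochastic matrix.

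\paragraph{Adapting to the comparator} \citet{lu2025} run $\Theta(d^2)$ scalar learners, whose comparator-adaptive and gradient-adaptive guarantee is imported from two earlier results. \citet{hait2025} use the regret bound of multiplicative weights with a prior, a grid of $\Theta(\log d)$ learning rates set from the horizon $T$, and a second layer of multiplicative weights over the grid. Our proof has no corresponding step, because Eq.(\ref{eq:growth}) involves neither $\phi$ nor $T$. Its only analytic estimate is the second-derivative bound of Lemma~\ref{lemma:smooth}.

\paragraph{Producing a decision} All of the algorithms compute one fixed point per round. Before doing so, \citet{lu2025} apply a two-stage projection, with matching changes to the gradients. \citet{hait2025} must avoid enumerating $d^d$ rules. They do this either with a kernel computation, which has its own proofs of equivalence and of running time, or by aggregating Blum--Mansour reductions over the mixture components and the learning rates. Here the weights have the closed form in Eq.(\ref{eq:potential}), and Lemma~\ref{lemma:round} turns them into a decision.

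\end{document}
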